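# Optimal Agnostic Learning with Fitzpatrick and Fenchel-Young Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A link function can be paired with many convex losses, including the Fenchel-Young loss and the tighter Fitzpatrick loss. Which one predicts better, and could another method beat both? We answer these questions for multi-output generalized linear models, under squared error and arbitrary bounded data. For monotone links with condition number $\kappa$, we show that the Fitzpatrick loss achieves approximation ratio $\kappa$, whereas the standard estimators can lose a factor of order $\kappa^2$. Two evaluations of the link per sample suffice. If one-way functions exist, no polynomial-time learner, proper or improper, achieves a ratio below $\kappa-2$. For links that are gradients, we determine the optimal ratio exactly: it is $(\kappa+1)^2/(4\kappa)$, and the Fenchel-Young loss attains it. We obtain corresponding sharp results without strong monotonicity. The lower bounds also have an unconditional form: beating them requires a number of samples nearly linear in the output dimension, on instances where our algorithm needs polylogarithmically many.

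## 1 Introduction

Generalized linear models predict a target $y\in\mathbb R^k$ by $\sigma(Wx)$, where $\sigma$ is a link function. The squared error of this prediction is usually nonconvex in $W$, so the model is trained with a convex loss adapted to the link. When $\sigma$ is the gradient of a convex function, the classical choice is the matching loss [2], or Fenchel-Young loss [3]. When $\sigma$ is only monotone, that loss does not exist, and one solves a variational inequality instead [14].

Rakotomandimby, Chancelier, De Lara and Blondel [21] recently introduced Fitzpatrick losses, which lower-bound Fenchel-Young losses and have the same link. They compared the two families by test squared error and found no clear winner. They concluded by calling for a study of the respective benefits of all losses that share a link. Is there a learning problem for which Fitzpatrick losses are provably the right choice? And how much could be gained by losses that remain to be invented?

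In this paper, we answer both questions in the worst-case sense, by comparing the two families with **all efficient learning algorithms**. The answer depends on whether the link is a gradient (Table 1). We make the following contributions.

- We show that the Fitzpatrick loss of a strongly monotone Lipschitz link has an approximation ratio **linear** in the condition number. The variational inequality estimator and local minimization of the squared error both have quadratic ratios.
- We give an online algorithm with the same guarantee that never computes the supremum defining the loss. It also learns every well-specified model with a monotone Lipschitz link, at a dimension-free rate.
- We prove matching lower bounds against arbitrary predictors. The Fenchel-Young loss is **exactly optimal** for gradient links. The Fitzpatrick loss is optimal for monotone links, up to an **additive** $2$ in the ratio.

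| | Links | Criterion | Loss | Achieved (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|---|---|---|
| (a) | gradient, $\mathcal G(1/\kappa)$ | ratio | Fenchel-Young | $\dfrac{(\kappa+1)^2}{4\kappa}$ | $\dfrac{(\kappa+1)^2}{4\kappa}$ |
| (b) | monotone, $\mathcal M(1/\kappa)$ | ratio | Fitzpatrick | $\kappa$ | $\kappa-2$ |
| (c) | gradient, $\mathcal G(0)$ | error | Fenchel-Young | $\varepsilon+\varepsilon^2$ | $\varepsilon+\varepsilon^2$ |
| (d) | monotone, $\mathcal M(0)$ | error | Fitzpatrick | $4\varepsilon\,\dfrac{2+\varepsilon}{2-\varepsilon}$ | $4\varepsilon\,\dfrac{1-\varepsilon}{1+\varepsilon}$ |

**Table 1.** The limits of efficient learning with a given link. In rows (c) and (d), some model whose scores have second moment at most $1$ has squared error at most $\varepsilon^2$. In both regimes, dropping the gradient assumption asymptotically costs a factor of four.

## 2 Background

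### 2.1 Monotone links

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\mathbb B$ for the closed unit ball, $P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$, and $[q]=\{1,\dots,q\}$.

For $\mu\in[0,1)$, let $\mathcal M(\mu)$ be the class of maps $\sigma:\mathbb R^k\to\mathbb R^k$, in any dimension $k$, such that $\sigma(0)=0$ and, for all $\theta,\theta'$,
$$
\|\sigma(\theta)-\sigma(\theta')\|\le\|\theta-\theta'\|,\qquad
\langle\sigma(\theta)-\sigma(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2 .
$$
The value at $0$ and the Lipschitz constant are normalizations, obtained by translating and rescaling the targets. When $\mu>0$, the **condition number** is $\kappa=1/\mu$.

Let $\mathcal G(\mu)\subset\mathcal M(\mu)$ be the subclass of **gradient links**. These have the form $\sigma=\nabla\Omega^*$, where $\Omega^*$ is the conjugate of a $1$-strongly convex function $\Omega$. By [19, Theorems 2.1.5 and 2.1.12], they satisfy
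$$
\Big\|\sigma(\theta)-\sigma(\theta')-\tfrac{1+\mu}{2}(\theta-\theta')\Big\|\le\tfrac{1-\mu}{2}\|\theta-\theta'\|. \tag{1}
$$

**Examples.** After translation, $\mathcal G(0)$ contains the soft argmax, the sparsemax and all sparseMAP links $P_{\mathcal C}$ [20]. The leaky ReLU with slopes $\mu$ and $1$ belongs to $\mathcal G(\mu)$. Monotone links that need not be gradients include the fields $(\nabla_u\phi,-\nabla_z\phi)$ of smooth convex-concave functions and the triangular layers of Section 4.

### 2.2 Fenchel-Young and Fitzpatrick losses

The **Fenchel-Young loss** of $\sigma=\nabla\Omega^*$ is $\Omega(y)+\Omega^*(\theta)-\langle y,\theta\rangle$. Its gradient in $\theta$ is the residual $\sigma(\theta)-y$. The constant $\Omega(y)$ plays no role in training and can be dropped when it is infinite.

The **Fitzpatrick loss** of a monotone link is
$$
L_F(y,\theta)=\sup_{\theta'\in\mathbb R^k}\ \langle\sigma(\theta')-y,\theta-\theta'\rangle. \tag{2}
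$$
This is the Fitzpatrick function [7] of $\sigma^{-1}$, minus $\langle y,\theta\rangle$. For $\sigma=\nabla\Omega^*$ and $y\in\operatorname{dom}\Omega$, it is the loss of [21]. As a supremum of affine functions, it is convex in $\theta$ whether or not $\sigma$ is a gradient.

### 2.3 Agnostic learning

An **instance** consists of a link $\sigma$, a bound $B\ge1$, and a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R^k$ with $\|x\|\le1$ and $\|y\|\le B$. The error of a predictor $\pi$ is $R(\pi)=\mathbb E\|\pi(x)-y\|^2$. We write $R(W)$ for the error of $x\mapsto\sigma(Wx)$, and
$$
\mathrm{OPT}=\min_{\|U\|\le B}R(U).
$$

A **learner** receives $k,d,B$, a tolerance $\delta>0$, independent samples, and an oracle that evaluates $\sigma$ to any requested number of bits. It may return any predictor. It is **efficient** if training and prediction take time polynomial in $k,d,B,1/\delta$.

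> **Definition 1 (Guarantees of a learner).** On a class of links, a learner achieves **ratio** $\alpha$ if $\mathbb E R(\pi)\le\alpha\,\mathrm{OPT}+\delta$ for all instances and all $\delta$.
>
> Given $\varepsilon\in(0,1)$, it achieves **error** $e$ if $\mathbb E R(\pi)\le e+\delta$ for all $\delta$, whenever some $U$ satisfies
> $$\|U\|\le B,\qquad \mathbb E\|Ux\|^2\le1,\qquad R(U)\le\varepsilon^2 .$$

The second criterion is the relevant one when $\mu=0$. An $L$-Lipschitz link and a comparator with $\mathbb E\|Ux\|^2\le S^2$ reduce to it through the rescaling $\sigma(S\,\cdot)/(LS)$. In these units, row (c) reads $R(U)+LS\sqrt{R(U)}$, and the leading term of row (d) is $4LS\sqrt{R(U)}$.

The closest agnostic results we know of are due to Gollakota, Gopalan, Klivans and Stavropoulos [9]. For $k=1$, they show that the matching loss has ratio at most $\kappa$. They also obtain error $O(B\sqrt{\mathrm{OPT}})$ for monotone Lipschitz links, even unknown ones, and note that they have no tight lower bound. Hardness results for single neurons [5] exclude constant ratios for links such as the ReLU, but do not locate a threshold in terms of $\kappa$. Multi-output gradient links were studied in [1]. For general monotone links, Juditsky and Nemirovski [14] analyze well-specified models whose population operator is strongly monotone.

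## 3 Learning with monotone links

### 3.1 Comparison with the squared error

Our starting point is that the Fitzpatrick loss is a convex approximation of the squared error, for every strongly monotone Lipschitz link.

> **Proposition 1 (Fitzpatrick loss and squared error).** Let $\sigma\in\mathcal M(1/\kappa)$. For all $y,\theta\in\mathbb R^k$,
> $$\|\sigma(\theta)-y\|^2\le4L_F(y,\theta)\le\kappa\,\|\sigma(\theta)-y\|^2 .$$
> Hence, over any set of score functions, a minimizer of the expected Fitzpatrick loss has squared error at most $\kappa$ times the best in that set.

A proof is given in Appendix A.2. It is elementary. Bounding a Fitzpatrick function from below with one test point is also the idea behind Carlier's inequality [4].

### 3.2 An algorithm with two link evaluations

Proposition 1 does not by itself give an algorithm, because the maximization in (2) need not be concave. We avoid it by following the slope of one explicit affine minorant.

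> **Definition 2 (Fitzpatrick descent).** Fix a horizon $T$ and parameters $\gamma\in[0,1]$, $\lambda\ge0$. Let $W_1=0$ and $\eta=1/(5\sqrt T)$. For $t=1,\dots,T$, predict $\sigma(\theta_t)$ with $\theta_t=W_tx_t$, and set
> $$
> \theta_t'=\theta_t-\gamma\big(\sigma(\theta_t)-y_t\big),\qquad
> W_{t+1}=P_{B\mathbb B}\Big(W_t-\eta\big(\sigma(\theta_t')-y_t+\lambda\theta_t\big)x_t^\top\Big).
> $$
> The output is an iterate $W_t$ with $t$ uniform in $[T]$.

The parameter $\lambda$ is a quadratic penalty on the scores. When $\gamma=0$ and $\sigma$ is a gradient, this is online gradient descent on the penalized Fenchel-Young loss. When $\gamma>0$, it is an extragradient step [16] taken in score space. Reusing the sample in such a step was studied in [18], and using two step sizes in [13], in both cases to solve a variational inequality. Here, $\gamma=1/2$ stays fixed as $T$ grows. This deliberately moves the iterates away from the solution of that inequality, which can be a poor predictor (Proposition 3).

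> **Theorem 1 (Upper bounds).** In each row of Table 1, choose the parameters as follows.
>
> | | $\gamma$ | $\lambda$ | $\alpha$ | $\beta$ |
> |---|---|---|---|---|
> | (a) | $0$ | $0$ | $(\kappa+1)^2/(4\kappa)$ | $0$ |
> | (b) | $1/2$ | $0$ | $\kappa$ | $0$ |
> | (c) | $0$ | $\varepsilon$ | $1+1/(2\varepsilon)$ | $\varepsilon/2$ |
> | (d) | $1/2$ | $\varepsilon(2+\varepsilon)/2$ | $\frac{2(2+\varepsilon)}{\varepsilon(2-\varepsilon)}$ | $\frac{2\varepsilon(2+\varepsilon)}{2-\varepsilon}$ |
>
> Then, for every link in the class, every sequence with $\|x_t\|\le1$ and $\|y_t\|\le B$, and every $\|U\|\le B$,
> $$
> \sum_{t=1}^T\|\sigma(W_tx_t)-y_t\|^2\le\alpha\sum_{t=1}^T\|\sigma(Ux_t)-y_t\|^2+\beta\sum_{t=1}^T\|Ux_t\|^2+40B^2\sqrt T .
> $$
> In particular, the guarantees of Table 1 are achieved efficiently with $O(B^4/\delta^2)$ samples, independently of $k$ and $d$.

A proof is given in Appendix A.3. With a smaller $\gamma$, the same algorithm recovers the conditional mean when the model is correct.

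> **Proposition 2 (Well-specified models).** Let $\sigma\in\mathcal M(0)$, and suppose that $\mathbb E[y\mid x]=\sigma(Ux)$ with $\|U\|\le B$. With $\gamma=T^{-1/4}$ and $\lambda=0$, the output $W$ satisfies
> $$\mathbb E\|\sigma(Wx)-\sigma(Ux)\|^2\le9B^2T^{-1/4}.$$

A proof is given in Appendix A.4. This extends the dimension-free learnability given by the GLM-tron [15] to all monotone Lipschitz operators, at a slower rate. It requires neither a potential nor strong monotonicity.

### 3.3 Relation with estimating equations

Many classical estimators solve an equation that is affine in the target,
$$
\mathbb E\big[M(Wx)\,(\sigma(Wx)-y)\,x^\top\big]=0, \tag{3}
$$
where $M$ is a matrix-valued weight. The choice $M=I$ gives the GLM-tron and the variational inequality of [14]. Taking $M$ to be the transposed Jacobian of $\sigma$ gives the stationary points of the squared error.

> **Proposition 3 (Quadratic ratio of estimating equations).** For every $\kappa>1$ and $\alpha<\kappa^2$, there is an instance with $k=2$, $d=1$ and $\sigma\in\mathcal M(1/\kappa)$ on which $R(0)>\alpha\,\mathrm{OPT}$, although $W=0$ solves (3) for every $M$. Moreover, $W=0$ is the unique solution for $M=I$, and it is a strict local minimizer of $R$.

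A proof is given in Appendix A.5. Fitzpatrick descent escapes this obstruction because its update is **nonlinear in the target**. The target dependence that distinguishes Fitzpatrick losses from Fenchel-Young losses in [21] is therefore the source of their advantage.

Another baseline is least squares on the transformed targets $\sigma^{-1}(y)$. It has ratio at most $\kappa^2$, since $\sigma^{-1}$ is $\kappa$-Lipschitz, and this order is tight. Indeed, let $\sigma(\theta)=\min(\theta,\mu\theta)$, and let $(x,y)$ be uniform on $\{(1,2\mu),(-1,0)\}$. The method returns $W=1$, and $R(1)/R(0)=(\kappa^2+1)/4$.

## 4 Lower bounds for all learners

We first explain the constants. Consider the triangular link
$$
\sigma(u,z)=(au,\ bz+h|u|),\qquad a=2\mu,\quad b=1-2\mu,\quad h^2=4\mu(1-3\mu),
$$
which belongs to $\mathcal M(\mu)$ for $\mu<1/3$ (Lemma 3 and Appendix A.6). Let $x$ be a uniform sign, and let $y=(0,\ell)$ with $\ell=(a^2+h^2)/h$. Any loss that is convex in $\theta$ gives an even convex objective. It is therefore minimized at $W=0$, with error $\ell^2$. The model $U=(1,0)^\top$ has error $a^2+(\ell-h)^2$, which is smaller by the factor
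$$
1+h^2/a^2=\kappa-2 .
$$

This example only defeats convex losses. To defeat every learner, we replace $|u|$ by a Lipschitz map that decodes a nearly orthogonal code and returns the label of the codeword. Using many labels makes the loss in the Lipschitz constant negligible.

> **Theorem 2 (Lower bounds).** Fix a row of Table 1, with $\kappa>3$ in row (b). Suppose that a learner achieves a ratio or an error strictly below the entry in the last column.
>
> 1. **Samples.** There is $\delta>0$ such that, for infinitely many $k$, the learner needs $\Omega(k/\log k)$ samples on instances with $d=O(\log k)$ and $B^2=O(\log k)$. This holds even with unlimited computation and full knowledge of the link.
> 2. **Time.** If one-way functions exist, the learner is not efficient. The hard instances use a single sequence of links that can be evaluated in polynomial time.

A proof is given in Appendix A.6. On the instances of item 1, Theorem 1 needs only $O(\log^2k)$ samples. In row (c), the hard links are Euclidean projections. The penalized sparseMAP loss is thus exactly optimal already within the family of sparseMAP links.

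Deriving hardness of learning from pseudorandom functions goes back to [8, 22]. Lipschitz functions built on nearly orthogonal vectors appear in the sample complexity lower bounds of [6, 17]. Our contribution is to embed such functions in monotone and gradient links while preserving the extremal constants.

Finally, the linear dependence on $\kappa$ is due to monotonicity. It does not follow from conditioning alone.

> **Proposition 4 (Links that are not monotone).** Let $\kappa>1$. For the class of $1$-Lipschitz bijections fixing $0$ whose inverse is $\kappa$-Lipschitz, both conclusions of Theorem 2 hold for every ratio below $(\kappa^2+1)^2/(4\kappa^2)$.

A proof is given in Appendix A.7.

## 5 Conclusion

We showed that each of the two loss families is optimal for a natural class of links. For gradient links, no efficient method improves on the worst-case guarantee of the Fenchel-Young loss, assuming one-way functions. For monotone links, the Fitzpatrick loss reduces the ratio from order $\kappa^2$ to $\kappa$, which is within an additive $2$ of the limit.

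The lower bounds concern the worst link in each class, in growing output dimension. They leave room for improvements for a particular link, such as the soft argmax, and they do not settle the scalar question of [9]. The lower-order terms in rows (b) and (d), and the optimal rate in Proposition 2, remain open.

## A Proofs

### A.1 Lemmas

Given a target $y$, a score $\theta$ and a comparator score $\theta^\circ$, we use the shorthands
$$
r=\sigma(\theta)-y,\quad r^\circ=\sigma(\theta^\circ)-y,\quad \Delta=\theta-\theta^\circ,\quad \theta'=\theta-\gamma r,\quad g=\sigma(\theta')-y .
$$

> **Lemma 1 (One test point).** For $\sigma\in\mathcal M(\mu)$ and $\gamma\in[0,1]$,
> $$\gamma(1-\gamma)\|r\|^2\le\langle g,\theta-\theta'\rangle\le\langle g,\Delta\rangle+\langle r^\circ,\gamma r-\Delta\rangle-\mu\|\gamma r-\Delta\|^2 .$$

**Proof.** We have $\theta-\theta'=\gamma r$ and $\|g-r\|\le\gamma\|r\|$, which gives the first inequality. For the second, write $\theta-\theta'=\Delta+(\theta^\circ-\theta')$. Strong monotonicity gives
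$$
\langle g,\theta^\circ-\theta'\rangle\le\langle r^\circ,\theta^\circ-\theta'\rangle-\mu\|\theta^\circ-\theta'\|^2,
$$
and $\theta^\circ-\theta'=\gamma r-\Delta$. ∎

> **Lemma 2 (Linear regret [23]).** Suppose that $2\gamma+\lambda\le3$, and let $g_t=\sigma(\theta_t')-y_t$. For every $\|U\|\le B$, Fitzpatrick descent satisfies
> $$\sum_{t=1}^T\langle g_t+\lambda\theta_t,\theta_t-Ux_t\rangle\le5B^2\sqrt T .$$

**Proof.** The residuals have norm at most $2B$, so $\|g_t+\lambda\theta_t\|\le(2+2\gamma+\lambda)B\le5B$. Since the projection is nonexpansive, the $t$-th term is at most
$$
\frac{\|W_t-U\|^2-\|W_{t+1}-U\|^2}{2\eta}+\frac{25\eta B^2}{2}.
$$
Summing gives $B^2/(2\eta)+25\eta B^2T/2=5B^2\sqrt T$. ∎

> **Lemma 3 (Triangular links).** Let $\Phi:\mathbb R^m\to\mathbb R^q$ be $1$-Lipschitz with $\Phi(0)=0$. Let $a,b\in[\mu,1)$ and $h\ge0$ satisfy
> $$h^2\le4(a-\mu)(b-\mu),\qquad h^2\le(1-a^2)(1-b^2).$$
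> Then $\sigma(u,z)=(au,\ bz+h\Phi(u))$ belongs to $\mathcal M(\mu)$.

**Proof.** For $\theta=(u,z)$ and $\tilde\theta=(\tilde u,\tilde z)$, let $s=\|u-\tilde u\|$ and $t=\|z-\tilde z\|$. The first condition gives
$$
\langle\sigma(\theta)-\sigma(\tilde\theta),\theta-\tilde\theta\rangle\ge as^2+bt^2-hst\ge\mu(s^2+t^2).
$$
Let $J=\begin{pmatrix}a&0\\h&b\end{pmatrix}$. The matrix $I-J^\top J$ has diagonal entry $1-b^2>0$ and determinant $(1-a^2)(1-b^2)-h^2\ge0$. It is therefore positive semidefinite, and
$$
\|\sigma(\theta)-\sigma(\tilde\theta)\|^2\le a^2s^2+(hs+bt)^2\le s^2+t^2 . \qquad ∎
$$

Before stating the next lemmas, we introduce the codes used in the lower bounds. For $\omega\in(0,1)$, a **$(q,\omega)$-code** is a finite set $\Xi\subset\mathbb R^m$ of unit vectors, with labels $j:\Xi\to[q]$, such that $|\langle\xi,\xi'\rangle|\le\omega$ for $\xi\ne\xi'$. For $i\in[q]$, define
$$
K_i=\operatorname{conv}\big(\omega\mathbb B\cup\{\xi\in\Xi:j(\xi)=i\}\big),\qquad
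H_i(u)=\max_{v\in K_i}\langle u,v\rangle .
$$
These sets lie in $\mathbb B$. By bilinearity,
$$
|\langle v,v'\rangle|\le\omega\qquad\text{for all }v\in K_i,\ v'\in K_{i'},\ i\ne i'. \tag{4}
$$

> **Lemma 4 (A Lipschitz decoder).** The map $\Phi=(H_1,\dots,H_q)/\sqrt{1+q\omega}$ is $1$-Lipschitz and vanishes at $0$. For every $\xi\in\Xi$,
> $$\|\Phi(\xi)-e_{j(\xi)}\|\le2q\omega .$$

**Proof.** Fix $u,\tilde u$. The difference $H_i(u)-H_i(\tilde u)$ lies between the minimum and the maximum of $\langle u-\tilde u,\cdot\rangle$ on the convex set $K_i$. It therefore equals $\langle u-\tilde u,v_i\rangle$ for some $v_i\in K_i$. By (4), the Gram matrix of $v_1,\dots,v_q$ has absolute row sums at most $1+q\omega$, and hence operator norm at most $1+q\omega$. This proves the Lipschitz bound.

We have $H_{j(\xi)}(\xi)=1$, and $H_i(\xi)=\omega$ for all other $i$. Thus $\|\Phi(\xi)-e_{j(\xi)}\|\le q\omega/2+\sqrt q\,\omega\le2q\omega$. ∎

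> **Lemma 5 (Projection links).** Let $\mu<a<1$ and $h=\sqrt{(a-\mu)(1-a)}$. Set $t=(a-\mu)/(1-\mu)$, $s=\sqrt{t(1-t)}$ and
> $$\mathcal C=\operatorname{conv}\Big(\{0\}\cup\bigcup_{i\in[q]}(tK_i)\times\{se_i\}\Big)\subset\mathbb R^m\times\mathbb R^q .$$
> Then $\sigma=\mu\,\mathrm{Id}+(1-\mu)P_{\mathcal C}$ belongs to $\mathcal G(\mu)$. For every $\xi\in\Xi$,
> $$\|\sigma(\xi,0)-(a\xi,he_{j(\xi)})\|\le\sqrt\omega/2 .$$

**Proof.** The map $P_{\mathcal C}$ is $1$-Lipschitz and fixes $0$. It is the gradient of the convex function $\theta\mapsto\max_{w\in\mathcal C}\langle\theta,w\rangle-\frac12\|w\|^2$. Hence $\sigma\in\mathcal G(\mu)$.

Let $\theta=(\xi,0)$, $j=j(\xi)$ and $\bar w=(t\xi,se_j)\in\mathcal C$. For $v\in K_i$, (4) and $s^2\le1/4$ give
$$
\langle\theta-\bar w,(tv,se_i)\rangle=s^2\big(\langle\xi,v\rangle-\mathbf 1_{i=j}\big)\le\omega/4 .
$$
In particular, $\langle\theta-\bar w,\bar w\rangle=0$. By convexity, $w=P_{\mathcal C}(\theta)$ satisfies $\langle\theta-\bar w,w-\bar w\rangle\le\omega/4$. Optimality of the projection gives $\langle w-\theta,w-\bar w\rangle\le0$. Adding these inequalities, we obtain $\|w-\bar w\|^2\le\omega/4$. Finally, $\mu\theta+(1-\mu)\bar w=(a\xi,he_j)$. ∎

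The last lemma uses two published algorithms.

- **Weighted list decoding [11].** Let $\mathbb F$ be a finite field, $D\ge1$, and $w\neq0$ an array of nonnegative integers indexed by $\mathbb F^2$. The polynomials $Q$ of degree at most $D$ with $\sum_{\tau\in\mathbb F}w_{\tau,Q(\tau)}\ge2\sqrt D\|w\|$ can be listed in time polynomial in $|\mathbb F|$, $D$ and the sum of the weights. (The result of [11] applies to any integer threshold above $\sqrt D\|w\|$.)
- **Convex minimization [10, Section 4.3].** A convex function on $\mathbb R^k$, given by an approximate evaluation oracle, can be minimized over a ball to accuracy $2^{-N}$ in oracle time polynomial in $k$, $N$ and the encoding length of the ball.

> **Lemma 6 (An efficiently decodable code).** Fix $q$ and a rational $\omega\in(0,1)$. Let $\Gamma:\{0,1\}^n\times\{0,1\}^n\to[q]$ be computable in polynomial time. There are an integer $p=\Theta(n)$ and a $(q,\omega)$-code $\{\xi_{c,s}\}\subset\mathbb R^{p^2}$, with labels $\Gamma(c,s)$, such that:
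>
> 1. The vector $\xi_{c,s}$ is computable in polynomial time. For each $c$, there is a permutation matrix $\Pi_c$ with $\xi_{c,s}=\Pi_c\xi_{0,s}$ for all $s$.
> 2. For fixed algebraic parameters, the links built from this code by Lemmas 3–4 or by Lemma 5 can be evaluated in polynomial time, to any requested number of bits.

**Proof.** Let $p$ be the smallest power of $4$ with $p\ge32n/\omega^2$, and let $\mathbb F$ be the field with $p$ elements. Define
$$
Q_{c,s}(X)=\sum_{i=1}^nc_iX^{i-1}+\sum_{i=1}^ns_iX^{n+i-1},\qquad
\xi_{c,s}=\frac1{\sqrt p}\sum_{\tau\in\mathbb F}e_{(\tau,Q_{c,s}(\tau))}.
$$
Two distinct such polynomials agree at fewer than $2n$ points. The corresponding inner product thus lies in $[0,2n/p]\subset[0,\omega]$. The permutation $(\tau,\tau')\mapsto(\tau,\tau'+Q_{c,0}(\tau))$ of $\mathbb F^2$ proves item 1.

To evaluate all $H_i(u)$ at a rational $u\ne0$, it suffices to find the codewords with $\langle u,\xi\rangle\ge\omega\|u\|$. The others are dominated by the ball $\omega\mathbb B$. Let
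$$
v=pu/\|u\|_\infty,\qquad w=\lceil\max(v,0)\rceil\quad\text{(coordinatewise)}.
$$
If $w=0$, there is no such codeword. Otherwise, the weights are at most $p$, and $\|w\|\le\|v\|+p\le2\|v\|$. Every codeword that we seek satisfies
$$
\sum_{\tau}w_{\tau,Q_{c,s}(\tau)}\ge\sqrt p\,\langle v,\xi_{c,s}\rangle\ge\sqrt p\,\omega\|v\|\ge2\sqrt{2n}\,\|w\| .
$$
Weighted list decoding with $D=2n$ therefore finds it. We discard the listed polynomials that are not of the form $Q_{c,s}$, and compute the labels of the others. This evaluates $H_1,\dots,H_q$, and hence the triangular link.

For the projection link, Moreau's identity says that $\theta-P_{\mathcal C}(\theta)$ is the minimizer of
$$
(u,z)\mapsto\tfrac12\|(u,z)-\theta\|^2+\max\Big(0,\ \max_i\big(tH_i(u)+\sqrt{t(1-t)}\,z_i\big)\Big).
$$
We can evaluate this function in polynomial time, and its minimizer has norm at most $\|\theta\|$. It is $1$-strongly convex, so accuracy in value gives accuracy in the minimizer. Convex minimization concludes the proof. ∎

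### A.2 Proof of Proposition 1 (Fitzpatrick loss and squared error)

The first inequality of Lemma 1, with $\gamma=1/2$, gives $L_F(y,\theta)\ge\|r\|^2/4$. Conversely, for every $\tilde\theta$,
$$
\langle\sigma(\tilde\theta)-y,\theta-\tilde\theta\rangle\le\langle r,\theta-\tilde\theta\rangle-\mu\|\theta-\tilde\theta\|^2\le\frac{\|r\|^2}{4\mu}.
$$
The last claim follows by applying the lower bound to the minimizer and the upper bound to any competitor. ∎

### A.3 Proof of Theorem 1 (upper bounds)

In each row, we find $A\in(0,8]$ with $A\lambda=2\beta$ such that, for all $y,\theta,\theta^\circ$,
$$
\|r\|^2\le A\langle g,\Delta\rangle+\alpha\|r^\circ\|^2+\beta\|\Delta\|^2. \tag{5}
$$

**Row (a).** Here $g=r$. Let $v=\frac{1+\mu}2\Delta$ and $\rho=\frac{1-\mu}{1+\mu}$. By (1) and the Cauchy-Schwarz inequality,
$$
\|r-v\|^2\le(\|r^\circ\|+\rho\|v\|)^2\le\frac{\|r^\circ\|^2}{1-\rho^2}+\|v\|^2 .
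$$
Since $1/(1-\rho^2)=(\kappa+1)^2/(4\kappa)$, expanding the left side gives (5) with $A=1+\mu$.

**Row (b).** The last two terms in Lemma 1 sum to at most $\|r^\circ\|^2/(4\mu)$. With $\gamma=1/2$, this gives (5) with $A=4$.

**Row (c).** By (1), $\|r-\Delta/2\|\le\|r^\circ\|+\|\Delta\|/2$. Squaring, we get
$$
\|r\|^2\le\langle r,\Delta\rangle+\|r^\circ\|^2+\|r^\circ\|\|\Delta\| .
$$
The last term is at most $\frac1{2\varepsilon}\|r^\circ\|^2+\frac\varepsilon2\|\Delta\|^2$. This gives (5) with $A=1$.

**Row (d).** Lemma 1 with $\gamma=1/2$ gives
$$
\|r\|^2\le4\langle g,\Delta\rangle+2\langle r^\circ,r-2\Delta\rangle
\le4\langle g,\Delta\rangle+\frac2\varepsilon\|r^\circ\|^2+\frac\varepsilon2\|r-2\Delta\|^2 .
$$
By monotonicity, $-2\varepsilon\langle r,\Delta\rangle\le-2\varepsilon\langle r^\circ,\Delta\rangle\le\|r^\circ\|^2+\varepsilon^2\|\Delta\|^2$. Expanding the last square therefore yields
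$$
\Big(1-\frac\varepsilon2\Big)\|r\|^2\le4\langle g,\Delta\rangle+\Big(1+\frac2\varepsilon\Big)\|r^\circ\|^2+\varepsilon(2+\varepsilon)\|\Delta\|^2 .
$$
This is (5) with $A=8/(2-\varepsilon)$.

**Summation.** We have $\|\Delta\|^2=2\langle\theta,\Delta\rangle+\|\theta^\circ\|^2-\|\theta\|^2$. Hence (5) implies
$$
\|r\|^2\le A\langle g+\lambda\theta,\Delta\rangle+\alpha\|r^\circ\|^2+\beta\|\theta^\circ\|^2 .
$$
We sum over $t$ with $\theta=\theta_t$ and $\theta^\circ=Ux_t$. Since $2\gamma+\lambda\le3$ in every row, Lemma 2 gives the stated inequality.

For independent samples, $W_t$ is independent of $(x_t,y_t)$. The output thus satisfies
$$
\mathbb E R(W)\le\alpha R(U)+\beta\,\mathbb E\|Ux\|^2+40B^2/\sqrt T .
$$
In rows (c) and (d), $\alpha\varepsilon^2+\beta$ is the entry of Table 1.

Finite precision is harmless. If each new iterate lies in $B\mathbb B$ and within distance $\zeta$ of the exact update, the bound of Lemma 2 increases by at most $2BT\zeta/\eta$. An inverse polynomial $\zeta$ therefore suffices. ∎

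### A.4 Proof of Proposition 2 (well-specified models)

At step $t$, take $\theta^\circ=Ux_t$. Conditionally on $(W_t,x_t)$, the vector $r^\circ$ has mean zero, while $\Delta$ and $r-r^\circ$ are fixed. Hence $\mathbb E\langle r^\circ,\gamma r-\Delta\rangle=\gamma R(U)$, and Lemma 1 gives
$$
(1-\gamma)\,\mathbb E R(W_t)\le R(U)+\gamma^{-1}\,\mathbb E\langle g_t,\theta_t-Ux_t\rangle .
$$
We average over $t$, and use Lemma 2 and $R(W_t)\le4B^2$, to obtain
$$
\mathbb E R(W)-R(U)\le4B^2\gamma+\frac{5B^2}{\gamma\sqrt T}=9B^2T^{-1/4}.
$$
The left side equals $\mathbb E\|\sigma(Wx)-\sigma(Ux)\|^2$. ∎

### A.5 Proof of Proposition 3 (estimating equations)

We identify $\mathbb R^2$ with $\mathbb C$. For small $\nu>0$, let $a=\mu+\nu$, let $b>0$ satisfy $a^2+b^2=(1-\nu)^2$, and let $N=e^{2b/\nu}$. Define
$$
\sigma(\theta)=\big(a+\mathrm i\,\varphi(|\theta|)\big)\theta,\qquad
\varphi(t)=\begin{cases}b,&t\le1,\\ b-\nu\log t,&1\le t\le N,\\ -b,&t\ge N.\end{cases}
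$$
Away from two circles, the Jacobian is multiplication by $a+\mathrm i\varphi$, plus a map of norm at most $\nu$. Integrating along segments shows that $\sigma\in\mathcal M(\mu)$.

Let $\ell=(a^2+b^2)/b$ and $B=N\max(1,\ell)$. Take $(x,y)=(1/N,\ \mathrm i\ell)$ with probability $N^2/(1+N^2)$, and $(x,y)=(1,\ -\mathrm i\ell N)$ otherwise.

We have $\mathbb E[yx]=0$, so $W=0$ solves (3) for every $M$. For $M=I$, the solution is unique by strong monotonicity. For $|W|\le1$, we have $R(W)=R(0)+(a^2+b^2)|W|^2\,\mathbb Ex^2$, so $0$ is a strict local minimizer. Finally, the comparator $U=N$ gives
$$
\frac{R(0)}{R(U)}=\frac{\ell^2}{a^2+(\ell-b)^2}=\frac{a^2+b^2}{a^2}=\Big(\frac{1-\nu}{\mu+\nu}\Big)^2,
$$
which tends to $\kappa^2$ as $\nu\to0$. ∎

### A.6 Proof of Theorem 2 (lower bounds)

**Choice of the links.** In rows (a) and (b), we may assume that $\mu$ is rational. Indeed, slightly increasing $\mu$ shrinks the class and changes the threshold continuously. In rows (c) and (d), we fix a rational $\varepsilon'<\varepsilon$ close to $\varepsilon$. We choose $a,h,\ell$ as follows, and write
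$$
E=a^2+(\ell-h)^2 .
$$

- **Row (a).** Use Lemma 5 with $a=2\mu/(1+\mu)$, and let $\ell=(a^2+h^2)/h$. Then $\ell^2/E=1+h^2/a^2=(\kappa+1)^2/(4\kappa)$.
- **Row (b).** Use Lemmas 3 and 4 with $a=2\mu$, $b=1-2\mu$ and $h^2=4\mu(1-3\mu)$. The first condition of Lemma 3 is an equality. The second holds because
$$(1-a^2)(1-b^2)-h^2=8\mu^2(1-2\mu+2\mu^2)>0 .$$
With $\ell=(a^2+h^2)/h$, we get $\ell^2/E=\kappa-2$.
- **Row (c).** Use Lemma 5 with $\mu=0$ and $a=\varepsilon'/(1+2\varepsilon')$, and let $\ell^2=\varepsilon'+\varepsilon'^2$. Then $h=\ell/(1+2\varepsilon')$ and $E=\varepsilon'^2$.
- **Row (d).** Use Lemmas 3 and 4 with $\mu=0$, $a=\varepsilon'$, $b=(1-a)/(1+a)$ and $h^2=4ab$. Both conditions of Lemma 3 are equalities. With $\ell=h$, we get $E=\varepsilon'^2$ and $\ell^2=4\varepsilon'(1-\varepsilon')/(1+\varepsilon')$.

In every row, $h\le1$, so each $(q,\omega)$-code yields a link in the required class with
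$$
\|\sigma(\xi,0)-(a\xi,he_{j(\xi)})\|\le\nu:=2q\omega+\sqrt\omega\qquad(\xi\in\Xi).
$$

Call an instance with this link **aligned** if some $\|U\|\le B$ satisfies, almost surely,
$$
Ux=(\xi,0)\quad\text{and}\quad y=(0,\ell e_{j(\xi)})\quad\text{for some }\xi\in\Xi .
$$
In that case, $\|Ux\|=1$ and $R(U)\le(\sqrt E+\nu)^2$.

By assumption, the learner has either a ratio $\alpha\ge0$ with $\alpha E<\ell^2$, or an error $e<\ell^2$ with $E<\varepsilon^2$. These strict inequalities persist if we replace $\ell$ by a nearby rational. We now choose $q$ a large power of $2$, then a small rational $\omega$, and then a small rational $\delta>0$. With these constants, the learner's guarantee implies that, on every aligned instance,
$$
\mathbb E R(\pi)\le\ell^2(1-1/q)-\delta. \tag{6}
$$
None of these constants depends on the code.

**Random labels.** Let $(x_s)_{s\in\{0,1\}^n}$ be unit vectors. For $f:\{0,1\}^n\to[q]$, let $\mathcal D_f$ be the law of $\big(x_s,(0,\ell e_{f(s)})\big)$, with $s$ uniform.

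Suppose that $f$ is uniformly random, that the link does not depend on $f$, and that the learner draws at most $T$ samples. With probability at least $1-T2^{-n}$, the test index $s$ is new. On that event, its label is uniform and independent of the prediction. Such a target has variance $\ell^2(1-1/q)$, so
$$
\mathbb E R(\pi)\ge\ell^2(1-1/q)(1-T2^{-n}). \tag{7}
$$

**Item 1.** For $N\ge2$, there exist $N$ unit vectors in dimension $\lceil4\omega^{-2}\log N\rceil$ whose pairwise inner products are at most $\omega$ in absolute value. This follows from Hoeffding's inequality and a union bound, applied to normalized random sign vectors.

Choose one such family $(x_s)$, indexed by $\{0,1\}^n$, in dimension $d=\Theta(n)$. Choose another family $(u_f)$, indexed by all $q^{2^n}$ functions $f$, in dimension $\Theta(2^n)$. The vectors $u_f\otimes x_s$, with labels $f(s)$, form a $(q,\omega)$-code. The associated link has dimension $k=\Theta(n2^n)$.

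The map $U_fx=(u_f\otimes x,0)$ has Frobenius norm $\sqrt d$. With $B=\lceil\max(\sqrt d,\ell)\rceil$, every $\mathcal D_f$ is therefore an aligned instance for this one link. Averaging (6) over $f$ and comparing with (7), we obtain
$$
T\ge\delta\,2^n/\ell^2=\Omega(k/\log k).
$$
Moreover, $d$ and $B^2$ are $O(\log k)$.

**Item 2.** If one-way functions exist, so do pseudorandom functions [8, 12]. That is, there is a polynomial-time map $\Gamma:\{0,1\}^n\times\{0,1\}^n\to[q]$ with the following property. No probabilistic polynomial-time algorithm with oracle access to $f$ distinguishes, with non-negligible advantage, between $f=\Gamma(c,\cdot)$ for a uniform key $c$ and a uniformly random $f$.

Take the code of Lemma 6 and its link, and let $x_s=\xi_{0,s}$. The link can be evaluated in polynomial time and does not depend on any particular key. For every $c$, the instance $\mathcal D_{\Gamma(c,\cdot)}$ is aligned through $U_cx=(\Pi_cx,0)$. Its parameters are
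$$
d=p^2,\qquad k=p^2+q,\qquad B=\|U_c\|=p,
$$
where $n$ is large enough that $p\ge\ell$. All of them are polynomial in $n$.

Suppose that the learner is efficient. Given an oracle for $f$, we sample from $\mathcal D_f$ and run the learner, answering its link queries ourselves. We enforce its time bound, using the prediction $0$ if the bound is exceeded. We then draw a test pair $(x,y)$ and accept with probability
$$
\min\Big(1,\ \frac{\|\pi(x)-y\|^2}{4\ell^2}\Big).
$$

If $f=\Gamma(c,\cdot)$, then (6) bounds the acceptance probability by
$$
\frac{1-1/q}{4}-\frac{\delta}{4\ell^2}.
$$
If $f$ is uniformly random, we use that $\|y\|=\ell$ implies
$$
\min\big(4\ell^2,\|\pi(x)-y\|^2\big)\ge\|P_{\ell\mathbb B}(\pi(x))-y\|^2 .
$$
Applying (7) to the projected predictor shows that the acceptance probability is at least $(1-1/q)/4-o(1)$.

This polynomial-time test has constant advantage, which contradicts the pseudorandomness of $\Gamma$. ∎

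### A.7 Proof of Proposition 4 (links that are not monotone)

As before, we may assume that $\mu=1/\kappa$ is rational. Take $\sigma(u,z)=(au,\ bz+h\Phi(u))$, with $\Phi$ from Lemma 4 and positive parameters given by
$$
a^2=\frac{2\mu^2}{1+\mu^2},\qquad b^2=\frac{1+\mu^2}{2},\qquad h^2=b^2-a^2 .
$$
This triangular map is a bijection. We use the notation $J,s,t$ from the proof of Lemma 3. Since $ab=\mu$ and $a^2+b^2+h^2=1+\mu^2$, the singular values of $J$ are $1$ and $\mu$. That proof then shows that $\sigma$ is $1$-Lipschitz.

For the inverse, let $\bar t=\max(t,hs/b)$. We have
$$
\|\sigma(\theta)-\sigma(\tilde\theta)\|^2\ge a^2s^2+\max(0,bt-hs)^2=\|J(s,-\bar t)^\top\|^2\ge\mu^2(s^2+t^2),
$$
so $\sigma^{-1}$ is $\kappa$-Lipschitz. With $\ell=(a^2+h^2)/h$, we obtain
$$
\frac{\ell^2}{E}=\frac{b^2}{a^2}=\frac{(\kappa^2+1)^2}{4\kappa^2}.
$$
The rest of Appendix A.6 applies unchanged. ∎
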